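\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf A complete free parametrization of networks built around black-box $L_2$-bounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a free parametrization of discrete-time networks with a prescribed incremental $L_2$-gain that is also \emph{complete}. Each node is a trainable linear system, with no direct linear feedthrough from the node's input to its output, in feedback with black-box operators of unit incremental gain. The nodes are coupled by an arbitrary static matrix. We construct a real-analytic map whose range is exactly the set of linear parts for which the network is well posed, is internally stable and strictly meets the bound, uniformly over the black boxes. In particular, it reaches every stable network of strictly proper linear nodes with $H_\infty$ norm below the bound, even when the nodes are unstable or no separable storage function exists. In the setting of Massai, Saccani, Furieri and Ferrari-Trecate, where only local gains are assigned, the closure of the range is exactly the set of gains that guarantee the bound. An evaluation takes cubic time in general. For local gains it takes linear time if the node sizes and the elimination width of the network are bounded. Finally, we show that with arbitrary linear feedthrough a continuous complete parametrization need not exist.
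\end{abstract}

\section{Introduction}
Models and controllers for large interconnected systems are increasingly learned from data. They should respect a known topology and remain stable during training. A \emph{free} parametrization meets both requirements without constrained optimization, since every value of its parameters yields a network with the required property.

Massai, Saccani, Furieri and Ferrari-Trecate~\cite{msff} constructed such a parametrization for networks with a prescribed incremental $L_2$-gain. Their theorem assigns to each node a gain, computed from row and column sums of the coupling matrix, and accepts any sub-operator with that gain. They point out that the map is not surjective, and they leave general interconnection matrices and other forms of dissipativity for future work. Lack of surjectivity matters in practice, because no amount of data can recover a model outside the range.

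Here we show that freeness and surjectivity can be obtained together, while the nonlinear components remain black boxes.

\subsubsection*{Related works}
The construction of~\cite{msff} rests on the compositional dissipativity test of~\cite{amp}. It was extended in~\cite{smff} to more general input and output maps, and the reduction of its conservatism is stated there as an open question. The most recent results we know of~\cite{pnp} give one rule based on neighboring couplings and one based on the norm of the coupling matrix. All these rules are sufficient conditions. They require nodes of finite gain, a storage function that is a sum over the nodes, and special input and output maps.

For a single operator, free parametrizations include Recurrent Equilibrium Networks (RENs)~\cite{ren} and linear systems in feedback with a $1$-Lipschitz network~\cite{r2dn}. The work~\cite{l2ru} covers almost all square linear systems with a given gain when the matrices are dense, while its structured variant is not complete. Sparse Schur matrices, without a gain bound, are treated in~\cite{simba}.

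Several of our tools are borrowed. Rescaling by a spectral quantity appears in~\cite{l2ru,simba}, node-by-node block elimination in~\cite{agarwal}, and the trace of a resolvent as a smooth substitute for the largest eigenvalue in~\cite{bss}. The necessity of scaled small-gain conditions against time-varying perturbations is due to Megretski and Treil~\cite{mt} and Shamma~\cite{shamma}. Proposition~\ref{prop:exact} below adapts it to time-invariant, incrementally bounded neural networks.

\subsubsection*{Contributions}
We consider nodes made of a linear \emph{shell}, without linear feedthrough, and black-box \emph{cores} of unit gain.
\begin{itemize}
\item Theorem~\ref{thm:main} gives an analytic free parametrization of all shells that make the network internally stable and strictly dissipative, uniformly over the cores. It allows any static interconnection, any linear structure in the shells, and any quadratic supply rate that is nonpositive at zero input.
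\item Corollary~\ref{cor:gains} removes the conservatism from the choice of local gains in~\cite{msff}, up to boundary points.
\item Corollary~\ref{cor:range} shows that the range also contains all stable, strictly proper linear networks that strictly meet the gain bound. It further contains all strictly causal nonlinear networks that pass the strict test of~\cite{amp} with arbitrary quadratic supply rates.
\item Proposition~\ref{prop:D} treats linear feedthrough for the interconnection of~\cite{msff}. An analytic complete parametrization exists if the gain bound times the norm of the coupling is at most $1$. Above $1$, even a continuous one can fail to exist.
\end{itemize}

\section*{Notation}
We write $|\cdot|$ for the Euclidean norm and $|a|_P^2=a^\top Pa$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The difference between two trajectories of a signal $a$ is $\Delta a$, and $a^+$ is its next value. The \emph{pivots} of a partitioned symmetric matrix are the diagonal blocks of its block $LDL^\top$ factorization. The matrix is positive definite if and only if its pivots exist and are positive definite. Analytic means real-analytic.

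\section{Preliminaries}
An \emph{operator} is a system $\eta^+=f(\eta,v)$, $w=h(\eta,v)$ with finite-dimensional, possibly empty, state and Lipschitz $f,h$. It is \emph{strictly causal} if $h$ does not depend on $v$.

\begin{defn}
An operator is incrementally dissipative with respect to a quadratic form $s$ if there is a storage function $V\ge0$, with $V(\eta,\eta)=0$ for all $\eta$, such that
\[
V(\eta^+,\hat\eta^+)-V(\eta,\hat\eta)\le s(\Delta v,\Delta w)
\]
for all pairs of states and inputs. It has $L_{i2}$-gain $\gamma$ if this holds with $s=\gamma^2|\Delta v|^2-|\Delta w|^2$. A \emph{core} is an operator with $L_{i2}$-gain $1$, together with a storage function.
\end{defn}

The definition in~\cite{msff} only asks $V(0,0)=0$. We ask $V$ to vanish on the diagonal, so that the gain bounds the difference of two outputs generated from any common initial state. In particular, the output map of a core is $1$-Lipschitz in $v$.

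A \emph{ReLU REN} is an operator with neurons $a_j=\max(p_j,0)$ in which $\eta^+$, $w$ and the $p_j$ are affine in $(\eta,a,v)$, and each $p_j$ involves only earlier neurons. It is \emph{certified} if there are $P_\eta\succ0$ and $\mu_j>0$ such that
\begin{multline}\label{eq:ren}
|\Delta\eta|_{P_\eta}^2-|\Delta\eta^+|_{P_\eta}^2+|\Delta v|^2-|\Delta w|^2\\
+\sum_j\mu_j\Delta a_j(\Delta a_j-\Delta p_j)
\end{multline}
is positive definite in the independent variables $(\Delta\eta,\Delta a,\Delta v)$. This is the unit-gain condition of~\cite{ren}. The sum is nonpositive along trajectories, so a certified REN is a core with storage $|\Delta\eta|^2_{P_\eta}$. The zero operator is an example.

\begin{defn}
A \emph{free parametrization} of a set is a map from a finite-dimensional real vector space into that set. It is \emph{complete} if it is onto.
\end{defn}

\section{Setting, Models, and Problem formulation}
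There are $N$ nodes. Node $i$ has a linear shell with state $x_i$, and finitely many cores with inputs $v_k$ and outputs $w_k$, $k\in\mathcal J_i$. Either the state or the set of cores may be empty, but not both. With
\[
\zeta_i=\col(x_i,(w_k)_{k\in\mathcal J_i}),\quad \chi_i=\col(x_i^+,(v_k)_{k\in\mathcal J_i}),
\]
the shell is
\begin{equation}\label{eq:shell}
\chi_i=A_i\zeta_i+B_iu_i,\qquad y_i=C_i\zeta_i .
\end{equation}
The input $u_i$ may act instantaneously on $y_i$ through a core, but there is no term $D_iu_i$.

The pair $(A_i,B_i)$ ranges over a prescribed linear space, and so does $C_i$. These spaces can encode sparsity or tied weights. We write $\theta=(A,B,C)$ for the resulting block-diagonal matrices and $\Theta$ for the space of all $\theta$. The stacked signals are coupled by
\begin{equation}\label{eq:int}
\begin{bmatrix}u\\e\end{bmatrix}=
\begin{bmatrix}M_{uy}&M_{ud}\\M_{ey}&M_{ed}\end{bmatrix}
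\begin{bmatrix}y\\d\end{bmatrix},
\end{equation}
where $d$ is the exogenous input and $e$ the performance output. Performance is measured by a quadratic form $s(d,e)$.

\begin{assum}\label{as}
We have $s(0,e)\le0$ for all $e$, and $s(d,M_{ed}d)>0$ for all $d\ne0$.
\end{assum}

For the \emph{gain supply} $s=\gamma_M^2|d|^2-|e|^2$, this says $\|M_{ed}\|<\gamma_M$. The setting of~\cite{msff} uses the gain supply and
\begin{equation}\label{eq:src}
u=My+d,\qquad e=y.
\end{equation}
Its nodes are arbitrary operators of gain $\gamma_i$. These correspond to one core per node and the stateless shell
\begin{equation}\label{eq:gainshell}
v_i=\gamma_iu_i,\qquad y_i=w_i .
\end{equation}

Fix a class $\mathcal K$ of cores that contains the certified ReLU RENs of all sizes. It may consist of these RENs alone, or of all cores. For two network trajectories put
\[
E=|\Delta x(0)|^2+\sum_kV_k(\eta_k(0),\hat\eta_k(0)).
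\]

\begin{defn}\label{def:adm}
A shell $\theta\in\Theta$ is \emph{admissible} if there are $c,\varepsilon>0$ such that the following hold for all choices of cores in $\mathcal K$, all pairs of trajectories and all horizons $T$.
\begin{itemize}
\item[(A1)] \emph{Well-posedness:} the loop equations have exactly one solution for each value of the states and of $d$.
\item[(A2)] \emph{Internal stability:}
$\sum_{t<T}|\Delta\zeta|^2\le cE+c\sum_{t<T}|\Delta d|^2$.
\item[(A3)] \emph{Performance:} if the two initial states coincide, then
$\sum_{t<T}s(\Delta d,\Delta e)\ge\varepsilon\sum_{t<T}|\Delta d|^2$.
\end{itemize}
The set of admissible shells is $\Phi$.
\end{defn}

This definition refers to no storage function for the network, and it does not require the individual nodes to be stable. The second half of Assumption~\ref{as} is necessary for $\Phi\ne\emptyset$, as (A3) shows with zero cores and $T=1$.

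\begin{prob}
Find a complete free parametrization of $\Phi$.
\end{prob}

\section{Main results}
We first show that admissibility is equivalent to one matrix inequality. We then construct a structure-preserving normalization, and apply it twice to parametrize all solutions of that inequality.

Let $g=\col(\zeta,d)$. By \eqref{eq:shell} and \eqref{eq:int}, $\chi=Fg$ and $s(d,e)=g^\top Sg$, where
\[
F=\begin{bmatrix}A+BM_{uy}C&BM_{ud}\end{bmatrix}
\]
and the symmetric matrix $S$ depends on $\theta$ only through $C$. Given a symmetric matrix $X$ and scalars $\alpha_k$, define $P$ and $P'$ by
\begin{align*}
|\zeta|_P^2&=|x|_X^2+\textstyle\sum_k\alpha_k|w_k|^2,\\
|\chi|_{P'}^2&=|x^+|_X^2+\textstyle\sum_k\alpha_k|v_k|^2 .
\end{align*}
The matrix $X$ may be dense. The inequality of interest is
\begin{equation}\label{eq:lmi}
F^\top P'F\prec G:=\blk(P,0)+S .
\end{equation}

To prove that \eqref{eq:lmi} is necessary, we need cores that reproduce prescribed signals. The reflection layers below are of the type used in~\cite{singla}.

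\begin{lem}\label{lem:ren}
Let $\sigma_0\ge0$, and let $v(t),w(t)$, $0\le t<T$, satisfy
\[
\sigma_0^2+\sum_{t<T'}\big(|v(t)|^2-|w(t)|^2\big)>0,\quad 1\le T'\le T .
\]
Then some certified ReLU REN has two trajectories whose input--output pairs on $[0,T)$ are $(v,w)$ and $(0,0)$. The storage at their initial states equals $\sigma_0^2$, and these states coincide if $\sigma_0=0$.
\end{lem}

\begin{proof}
By continuity, there is $\kappa\in(0,1)$ such that the recursion
\[
\sigma(t+1)^2=\kappa^2\big(\sigma(t)^2+|v(t)|^2\big)-|w(t)|^2,\quad\sigma(0)=\sigma_0,
\]
has a positive right-hand side for all $t<T$. The vectors
\[
\phi_t=\kappa\col(\sigma(t),v(t),0),\quad \phi_t'=\col(\sigma(t+1),0,w(t))
\]
have equal norms. Hence $(I-2n_tn_t^\top)\phi_t=\phi_t'$ for some unit vector $n_t$, taken orthogonal to $\phi_t$ if $\phi_t=\phi_t'$. Fix $\bar\tau>\max_t|\phi_t|$.

\emph{Construction.} The state is $(\sigma,\tau_0,\dots,\tau_{T-1})$, with $\tau_0^+=0$ and $\tau_j^+=\tau_{j-1}$ for $j\ge1$. Put $q_0=\kappa\col(\sigma,v,0)$ and, for $0\le j<T$,
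\begin{align*}
a_j&=\max(n_j^\top q_j+\tau_j-\bar\tau,0),\\
b_j&=\max(\tau_j-\bar\tau,0),\\
q_{j+1}&=q_j-2n_j(a_j-b_j).
\end{align*}
The first and last blocks of $q_T$ define $\sigma^+$ and $w$.

Start both trajectories from $\tau=(2\bar\tau,0,\dots,0)$. At time $t$, only $\tau_t=2\bar\tau$ is nonzero. On vectors of norm at most $\bar\tau$, layer $t$ then acts as $I-2n_tn_t^\top$ and the other layers act as the identity. Thus $\sigma(0)=\sigma_0$ and the input $v$ produce $w$, while $\sigma(0)=0$ and zero input produce zero.

\emph{Certificate.} All variables now denote increments. Choose $\kappa^{-2}=\beta_0>\beta_1>\dots>\beta_{T+1}=1$ and put $W(\tau)=\sum_j(T-j)\tau_j^2$. Take the storage $\sigma^2+KW(\tau)$, the multiplier $4\beta_{j+1}$ for $a_j$, and the multiplier $K$ for $b_j$. Then \eqref{eq:ren} equals $Q_1+KQ_2$, where
\begin{align*}
Q_1={}&\sigma^2-(\sigma^+)^2+|v|^2-|w|^2\\
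&+\textstyle\sum_j4\beta_{j+1}a_j(a_j-n_j^\top q_j-\tau_j),\\
Q_2={}&\textstyle\sum_j(\tau_j^2-\tau_jb_j+b_j^2).
\end{align*}
On the subspace $\tau=b=0$ we have $4a_j(a_j-n_j^\top q_j)=|q_{j+1}|^2-|q_j|^2$. Also $\sigma^2+|v|^2=\beta_0|q_0|^2$ and $(\sigma^+)^2+|w|^2\le|q_T|^2$. On that subspace, therefore,
\[
Q_1\ge\sum_{j=0}^T(\beta_j-\beta_{j+1})|q_j|^2,
\]
which is positive definite in $(\sigma,v,a)$. Since $Q_2$ is positive definite in $(\tau,b)$, a Schur complement shows that $Q_1+KQ_2$ is positive definite for large $K$. The two trajectories share $\tau$, so their initial storage is $\sigma_0^2$.
\end{proof}

\begin{prop}\label{prop:exact}
Under Assumption~\ref{as}, $\theta\in\Phi$ if and only if \eqref{eq:lmi} holds for some $X\succ0$ and $\alpha_k>0$. In that case, for all cores, the network is incrementally dissipative with respect to $s$, with storage $\mathcal V=|\Delta x|_X^2+\sum_k\alpha_kV_k$.
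\end{prop}

\begin{proof}
\emph{Sufficiency.} For some $\delta>0$ and all $g$,
\begin{equation}\label{eq:delta}
|Fg|_{P'}^2+\delta|g|^2\le|\zeta|_P^2+s(d,e).
\end{equation}
Setting $x=0$ and $d=0$ gives $\sum_k\alpha_k|v_k|^2+\delta|w|^2\le\sum_k\alpha_k|w_k|^2$. So, for fixed states and $d$, the affine map $w\mapsto v$ is a strict contraction in the $\alpha$-weighted norms. The output maps of the cores are $1$-Lipschitz in $v_k$, and Banach's fixed-point theorem gives (A1).

The dissipation inequalities of the cores and \eqref{eq:delta} give
\[
\mathcal V^+-\mathcal V\le|\Delta\chi|_{P'}^2-|\Delta\zeta|_P^2\le s(\Delta d,\Delta e)-\delta|\Delta g|^2 .
\]
Summing over time proves (A3). Since $s(0,e)\le0$, we have $g^\top Sg\le\frac\delta2|\zeta|^2+c'|d|^2$ for some $c'$, and the same sum proves (A2).

\emph{Necessity, step 1: an inequality without cores.} Let $\theta\in\Phi$. Given two trajectories, introduce a third with the input of the first and the initial state of the second. This splits $\Delta g=g'+g''$, where $g'$ is a difference with equal inputs and $g''$ is a difference with equal initial states. By (A2) and (A3), with sums over $t<T$,
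\[
\textstyle\sum|g'|^2\le cE,\qquad \sum|g''|^2\le\frac{1+c}{\varepsilon}\sum g''^\top Sg'' .
\]
Expand $\Delta g^\top S\Delta g$ and apply Young's inequality to the cross term. This gives $\varepsilon_0,c_0>0$, independent of $T$ and of the cores, such that
\[
\textstyle\varepsilon_0\sum|\Delta g|^2\le\sum\Delta g^\top S\Delta g+c_0E.
\]

Now choose $x(0)$ and the sequences $w,d$ on $[0,T)$ arbitrarily, and let $\chi=Fg$ determine $x$ and $v$. Put
\[
m_k=\max_{0\le T'\le T}\sum_{t<T'}\big(|w_k(t)|^2-|v_k(t)|^2\big).
\]
Apply Lemma~\ref{lem:ren} to each $(v_k,w_k)$ with $\sigma_0^2>m_k$. It yields cores in $\mathcal K$ for which both $g$ and $0$ are network trajectories on $[0,T)$. Letting $\sigma_0^2\downarrow m_k$, we obtain
\begin{equation}\label{eq:key}
\varepsilon_0\sum_{t<T}|g|^2\le\sum_{t<T}g^\top Sg+c_0\Big(|x(0)|^2+\sum_km_k\Big).
\end{equation}

Let $A_0$ be the block of $F$ that maps $x$ to $x^+$. For $w=d=0$ we have $m_k=0$ and $g^\top Sg\le0$, so \eqref{eq:key} shows that $A_0$ is Schur. Moreover, \eqref{eq:lmi} restricted to $w=d=0$ implies $X-A_0^\top XA_0\succ0$, and hence $X\succ0$. It therefore suffices to solve \eqref{eq:lmi} with $X$ symmetric and $\alpha_k>0$.

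\emph{Step 2: separation.} Suppose there is no such solution. The convex set of matrices $G-F^\top P'F$ then misses the positive definite cone. Hence there is a nonzero $Z\succeq0$ with $\tr Z(G-F^\top P'F)\le0$ for all symmetric $X$ and all $\alpha_k>0$.

Write $Z=\Gamma\Gamma^\top$ with $\Gamma$ square, of size $\ell$. Let $\Gamma_x,\Gamma_{w_k}$ be the indicated row blocks of $\Gamma$, and $\Gamma_{x^+},\Gamma_{v_k}$ those of $F\Gamma$. Varying $X$ and $\alpha$ gives $\Gamma_x\Gamma_x^\top=\Gamma_{x^+}\Gamma_{x^+}^\top$ and
\begin{equation}\label{eq:dual}
\|\Gamma_{w_k}\|_F\le\|\Gamma_{v_k}\|_F,\qquad\tr\Gamma^\top S\Gamma\le0 .
\end{equation}
The equality implies $\Gamma_{x^+}=\Gamma_xU$ for an orthogonal $U$, as in~\cite{rantzer}.

\emph{Step 3: a violating sequence.} For each $j\le\ell$, the $j$th column of $\Gamma U^t$, $0\le t<K$, is a sequence that satisfies the state equation. Concatenate these $\ell$ sequences into a cycle, and repeat the cycle $K$ times to obtain a sequence $\bar g$. Along $\bar g$, a fixed quadratic form with matrix $Y$ sums to $K\tr\Gamma^\top Y\Gamma$ over each full cycle, and to $O(K)$ over an incomplete one.

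Let $g$ have the same $w$ and $d$ as $\bar g$, with $x$ the true response from $x(0)=0$. The error $x-\bar x$ evolves under the Schur matrix $A_0$ and receives a bounded impulse at the start of each of the $\ell K$ pieces. So the error is bounded and $\sum_t|x-\bar x|=O(K)$. Partial sums of a fixed quadratic form along $g$ and along $\bar g$ thus differ by $O(K)$.

By \eqref{eq:dual}, the right-hand side of \eqref{eq:key} is at most $O(K)$. The left-hand side is $\varepsilon_0K^2\tr Z+O(K)$. This is a contradiction for large $K$.
\end{proof}

We turn to the normalization. For a symmetric $n\times n$ matrix $Y$, let $\rho(Y)$ be the solution $\rho>\lambda_{\max}(Y)$ of
\begin{equation}\label{eq:rho}
\tr(\rho I-Y)^{-1}=n .
\end{equation}
On that half-line the left-hand side decreases from $\infty$ to $0$ with nonzero derivative. So $\rho(Y)$ exists, is unique and is analytic in $Y$. It lies between $\lambda_{\max}(Y)+1/n$ and $\lambda_{\max}(Y)+1$.

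Let $H\succeq0$ be partitioned into $J\times J$ blocks of sizes $n_j$. Starting from $H^1=H$, compute for $j=1,\dots,J$
\begin{equation}\label{eq:sweep}
\begin{aligned}
r_j&=\rho(H^j_{jj})^{1/2},\qquad \Pi_j=r_j^2I-H^j_{jj},\\
H^{j+1}_{il}&=H^j_{il}+H^j_{ij}\Pi_j^{-1}H^j_{jl},\qquad i,l>j .
\end{aligned}
\end{equation}
Every $H^j$ is positive semidefinite, so $r_j=r_j(H)$ is positive and analytic in $H$.

\begin{lem}\label{lem:norm}
Let $a=(a_1,\dots,a_J)$ range over a product of finite-dimensional real vector spaces. Let $L(a)$ be a matrix whose $j$th block row is a linear function of $a_j$. Then
\[
\mathsf N_L(a)=(a_1/r_1,\dots,a_J/r_J),\quad r_j=r_j\big(L(a)L(a)^\top\big),
\]
is an analytic diffeomorphism from the whole space onto $\{b:\|L(b)\|<1\}$. If $LL^\top$ depends analytically on further parameters, then $\mathsf N_L$ and its inverse are jointly analytic.
\end{lem}

\begin{proof}
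Put $R=\blk(r_jI)$. The sweep \eqref{eq:sweep} is block Gaussian elimination on $R^2-H$, with pivots $\Pi_j$. By induction on $j$, it returns the unique positive numbers $r_j$ for which $R^2-H\succ0$ and $\tr\Pi_j^{-1}=n_j$ for all $j$. Since $L(\mathsf N_L(a))=R^{-1}L(a)$, it follows that $\|L(\mathsf N_L(a))\|<1$.

Conversely, let $\|L(b)\|<1$, and let $\bar\Pi_j\succ0$ be the pivots of $I-L(b)L(b)^\top$. Any preimage of $b$ has the form $a_j=r_jb_j$ with $r_j>0$. For such an $a$,
\[
R^2-L(a)L(a)^\top=R\big(I-L(b)L(b)^\top\big)R
\]
is positive definite, with pivots $r_j^2\bar\Pi_j$. So $a$ is a preimage if and only if
\[
r_j^2=\tr\bar\Pi_j^{-1}/n_j\quad\text{for all }j.
\]
This gives exactly one preimage. The formulas in both directions are analytic in all the data.
\end{proof}

Now fix a partition $\mathcal P$ of the nodes into $J$ clusters of consecutive indices. Let $\mathcal Z_{\mathcal P}$ be the set of triples $(\theta,X,\alpha)$ that satisfy \eqref{eq:lmi} with $\theta\in\Theta$, $\alpha_k>0$, and $X\succ0$ block diagonal over the clusters. Define the symmetric matrix $H_0$ by
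\[
y^\top H_0y=-\min_d s(d,M_{ey}y+M_{ed}d).
\]
By Assumption~\ref{as}, the minimum exists and $H_0\succeq0$.

The free parameters are $(\tilde A,\tilde B,\tilde C)\in\Theta$, a symmetric matrix $\tilde X$ that is block diagonal over the clusters, and one scalar $z_k$ per core. The map $\Psi_{\mathcal P}$ sends them to $(\theta,X,\alpha)$ in three steps:
\begin{subequations}\label{eq:map}
\begin{align}
X&=\exp\tilde X,\qquad\alpha_k=\exp z_k,\label{eq:s0}\\
C&=\mathsf N_{L_1}(\tilde C),\label{eq:s1}\\
(A,B)&=\mathsf N_{L_2}(\tilde A,\tilde B).\label{eq:s2}
\end{align}
\end{subequations}
Here
\[
L_1(C)=P^{-1/2}C^\top H_0^{1/2},\quad L_2(A,B)=P'^{1/2}FG^{-1/2},
\]
with block rows grouped by cluster. In $L_2$, the matrix $C$ is the one produced by \eqref{eq:s1}. We write $\psi_{\mathcal P}$ for the $\theta$-component of $\Psi_{\mathcal P}$.

To state the cost, join nodes $i$ and $j$ if the input of one depends on the output of the other, or if both inputs depend on the same $y_l$ or on the same entry of $d$. Delete the nodes in the order $1,\dots,N$, each time joining the remaining neighbors of the deleted node. The \emph{elimination width} $\omega\ge1$ bounds the number of these neighbors. For a ring with local exogenous inputs, $\omega=2$. As usual, we count a spectral decomposition of size $n$, together with the scalar equation \eqref{eq:rho}, as $O(n^3)$ operations.

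\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(i)] For every partition, $\Psi_{\mathcal P}$ is an analytic diffeomorphism from the whole parameter space onto $\mathcal Z_{\mathcal P}$. The map $\psi_{\mathcal P}$ is a free parametrization of $\Phi$, and its differential is surjective everywhere.
\item[(ii)] With a single cluster, $\psi_{\mathcal P}$ is complete: its range is exactly $\Phi$. If the shells have no state, it is complete for every partition.
\item[(iii)] One evaluation costs $O(n^3)$, where $n$ is the total dimension of the signals in \eqref{eq:shell} and \eqref{eq:int}. It costs $O(N\omega^2)$ if the clusters are single nodes of bounded size, $\dim d=O(N)$, $s$ is the gain supply, $M_{ed}=0$, and $M_{ey}^\top M_{ey}$ is block diagonal.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Step \eqref{eq:s0} is an analytic diffeomorphism onto the allowed pairs $(X,\alpha)$. For such a pair, $P$ and $P'$ are positive definite and block diagonal over the clusters. Inequality \eqref{eq:lmi} is then equivalent to
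\[
G\succ0\quad\text{and}\quad\|L_2(A,B)\|<1 .
\]

The $d$-block of $G$ is positive definite by Assumption~\ref{as}, and its Schur complement is $P-C^\top H_0C$. Thus $G\succ0$ if and only if $\|L_1(C)\|<1$. The $j$th block row of $L_1$ is linear in the matrices $C_i$ of cluster $j$. By Lemma~\ref{lem:norm}, step \eqref{eq:s1} is a diffeomorphism onto the set of structured $C$ with $G\succ0$.

Once $X$, $\alpha$ and $C$ are fixed, $G$ is fixed. The $j$th block row of $L_2$ is then linear in the pairs $(A_i,B_i)$ of cluster $j$. By Lemma~\ref{lem:norm} again, step \eqref{eq:s2} is a diffeomorphism onto the set of structured $(A,B)$ that satisfy \eqref{eq:lmi}.

Each step and its inverse depend analytically on the outputs of the previous steps. So $\Psi_{\mathcal P}$ is an analytic diffeomorphism onto the open set $\mathcal Z_{\mathcal P}$. The map $\psi_{\mathcal P}$ is $\Psi_{\mathcal P}$ followed by a coordinate projection, so its differential is surjective. Its values lie in $\Phi$ by Proposition~\ref{prop:exact}.

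(ii) In both cases the partition does not restrict $X$. By Proposition~\ref{prop:exact}, the projection of $\mathcal Z_{\mathcal P}$ is all of $\Phi$.

(iii) The first bound follows from \eqref{eq:sweep} and \eqref{eq:map}. Under the additional hypotheses, $H_0=M_{ey}^\top M_{ey}$ and $G=\blk(P-C^\top H_0C,\gamma_M^2I)$ are block diagonal, so the first two steps cost $O(N)$. The matrix $L_2$ has $O(N)$ block columns. The nonzero blocks of each lie on a clique of the graph above, which has at most $\omega+1$ nodes. Hence forming $L_2L_2^\top$ costs $O(N\omega^2)$. Each of the $N$ steps of \eqref{eq:sweep} then updates at most $\omega^2$ blocks.
\end{proof}

We next specialize to the setting \eqref{eq:src}--\eqref{eq:gainshell} with the gain supply. Call a positive vector $\gamma=(\gamma_1,\dots,\gamma_N)$ \emph{safe} if every well-posed interconnection of operators with $L_{i2}$-gains $\gamma_i$ has $L_{i2}$-gain $\gamma_M$. This notion does not involve Definition~\ref{def:adm}. The test used in~\cite[Prop.~1]{msff} asks for $\alpha_i>0$ such that
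\begin{equation}\label{eq:srclmi}
\sum_i\alpha_i\big(\gamma_i^2|u_i|^2-|y_i|^2\big)\le\gamma_M^2|d|^2-|y|^2
\end{equation}
for all $(y,d)$, with $u=My+d$. For $z,z'\in\R^N$ define
\begin{equation}\label{eq:nu}
\nu_i(z,z')=\frac{e^{z_i'}}{r_i\sqrt{1+e^{z_i}}},
\end{equation}
where $r_i=r_i(LL^\top)$ is computed with one block per node from
\[
L=\blk(e^{z_i'}I)\begin{bmatrix}M\blk(e^{-z_i/2}I)&\gamma_M^{-1}I\end{bmatrix}.
\]
As in Theorem~\ref{thm:main}(iii), this costs $O(N\omega^2)$ for nodes of bounded size.

\begin{cor}\label{cor:gains}
For a positive vector $\gamma$, the following are equivalent:
\begin{itemize}
\item[(a)] $\gamma$ is safe;
\item[(b)] $\gamma$ lies in the closure of the range of $\nu$;
\item[(c)] \eqref{eq:srclmi} holds for some $\alpha_i>0$.
\end{itemize}
\end{cor}

\begin{proof}
In this setting \eqref{eq:lmi} is the strict form of \eqref{eq:srclmi}. It holds if and only if $\alpha_i=1+e^{z_i}$ for some $z$ and the matrix $L$, with $\sqrt{\alpha_i}\gamma_i$ in place of $e^{z_i'}$, has norm below $1$. The normalization of Lemma~\ref{lem:norm} preserves signs. So the range of $\nu$ is exactly the set of positive $\gamma$ for which \eqref{eq:lmi} is feasible.

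(b)$\Rightarrow$(c). Feasible multipliers satisfy $1<\alpha_i\le\gamma_M^2/\gamma_i^2$, the upper bound coming from $y=0$. We can therefore pass to the limit along a subsequence.

(c)$\Rightarrow$(a). Use the storage $\sum_i\alpha_iV_i$.

(a)$\Rightarrow$(b). Suppose that $\lambda\gamma$ is outside the range of $\nu$ for some $\lambda\in(0,1)$. We show that $\gamma$ is not safe. The separation argument leading to \eqref{eq:dual} gives $(\Gamma_y,\Gamma_d)\ne0$ such that, with $\Gamma_u=M\Gamma_y+\Gamma_d$,
\[
\|\Gamma_{y_i}\|_F\le\lambda\gamma_i\|\Gamma_{u_i}\|_F,\qquad\gamma_M\|\Gamma_d\|_F\le\|\Gamma_y\|_F .
\]
In particular, $\Gamma_y\ne0$. Multiplying $\Gamma_d$ by a number slightly below $1$ and updating $\Gamma_u$, we obtain
\[
\|\Gamma_{y_i}\|_F\le\gamma_i\|\Gamma_{u_i}\|_F,\qquad\gamma_M\|\Gamma_d\|_F<\|\Gamma_y\|_F .
\]

For $t\ge1$, let $(y(t),d(t))$ run periodically through the columns of $(\Gamma_y,\Gamma_d)$. Put $y(0)=0$. Choose $d(0)$ with blocks so large that
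\[
\sum_{t<T'}\big(\gamma_i^2|u_i(t)|^2-|y_i(t+1)|^2\big)>0
\]
for all $i$ and all $T'\ge1$. This is possible because each period contributes a nonnegative amount. Then choose $T$ with $\sum_{t<T}(\gamma_M^2|d|^2-|y|^2)<0$.

Apply Lemma~\ref{lem:ren} with $\sigma_0=0$ to the data $(\gamma_iu_i(t),y_i(t+1))$. Precede each core by the factor $\gamma_i$ and follow it by a unit delay. The resulting operators are strictly causal and have gains $\gamma_i$, so their interconnection is well posed. On $[0,T)$ it has the trajectories $(d,y)$ and $(0,0)$ from one initial state. Hence it does not have gain $\gamma_M$.
\end{proof}

The next result lists other model classes that are reached. Constant biases may be added to \eqref{eq:shell}, since they do not affect increments.

\begin{cor}\label{cor:range}
Let Assumption~\ref{as} hold, and let $\Theta$ impose no structure within the nodes. With a single cluster and matching dimensions, the range of $\psi_{\mathcal P}$ contains a shell that realizes each of the following networks with suitable cores.
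\begin{itemize}
\item[(a)] For the gain supply, any network of strictly proper linear nodes whose closed loop is Schur and has $H_\infty$ norm below $\gamma_M$.
\item[(b)] Any network of operators with gains $\lambda\gamma_i$, where $0<\lambda<1$ and the pair $(\gamma,\alpha)$ is positive and satisfies the non-strict form of \eqref{eq:lmi} for \eqref{eq:gainshell}. This is the certificate enforced in~\cite{msff,smff,pnp}.
\item[(c)] Any network of strictly causal operators that are incrementally dissipative with respect to quadratic forms $s_i$ with $\sum_is_i(u_i,y_i)<s(d,e)$ for all $(y,d)\neq0$ under \eqref{eq:int}.
\item[(d)] Any network of ReLU RENs, with outputs linear in their states, that as a whole satisfies \eqref{eq:ren} with supply $s$ and a possibly dense storage matrix.
\end{itemize}
In (b) and (c), single-node clusters suffice.
\end{cor}

\begin{proof}
(a) Without cores, (A2) says that the closed loop is Schur, and (A3) says that its norm is below $\gamma_M$.

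(b) Replace $(\gamma_i,\alpha_i)$ by $(\lambda\gamma_i,\alpha_i/\lambda)$. The slack in the inequality grows by
\[
\textstyle(\lambda^{-1}-1)\sum_i\alpha_i|y_i|^2+(1-\lambda)\sum_i\alpha_i\gamma_i^2|u_i|^2 .
\]
This is positive unless $y=0$ and $u=0$. In that case the slack is $s(d,M_{ed}d)$, which is positive for $d\ne0$.

(c) Dissipativity at equal states gives $s_i(u_i,0)\ge0$. Add a small multiple of $|u_i|^2$ to $s_i$, keeping the strict inequality, and complete the square:
\[
s_i=|R_i(u_i-K_iy_i)|^2-y_i^\top Q_iy_i,\qquad R_i\text{ invertible}.
\]
The strict inequality at $d=0$ gives $Q_i\succ0$. Put $v_i=R_i(u_i-K_iy_i)$ and $w_i=Q_i^{1/2}y_i$. By strict causality, the map $v_i\mapsto w_i$ is an operator, and it is a core with the original storage. The two equations define a stateless shell, which satisfies \eqref{eq:lmi} with $\alpha_i=1$.

(d) Use one scalar core $w_j=|v_j|$ per neuron, with $v_j=p_j$ and $w_j=2a_j-p_j$. This is an invertible triangular change of variables within each node. We have
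\[
|\Delta w_j|^2-|\Delta v_j|^2=4\Delta a_j(\Delta a_j-\Delta p_j),
\]
so \eqref{eq:ren} becomes \eqref{eq:lmi} with $\alpha_j=\mu_j/4$.
\end{proof}

It remains to explain why \eqref{eq:shell} has no linear feedthrough. The obstruction resembles the disconnectedness of sets of static decentralized controllers~\cite{feng}.

\begin{prop}\label{prop:D}
Consider \eqref{eq:src} with the gain supply. Add to each output in \eqref{eq:shell} a term $D_iu_i$, with $D_i$ arbitrary, and let $\Phi'$ be the set of admissible pairs $(\theta,D)$.
\begin{itemize}
\item[(a)] If $\gamma_M\|M\|\le1$, then $\Phi'$ has an analytic complete free parametrization.
\item[(b)] If $u_i,y_i$ are scalar, $M$ is the cyclic shift on $N\ge2$ nodes, and $\gamma_M>1$, then $\Phi'$ has at least $2^{N-1}+1$ connected components. Hence it has no continuous complete free parametrization.
\end{itemize}
\end{prop}

\begin{proof}
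With zero cores, (A1) forces $I-MD$ to be invertible. Then
\[
u=(I-MD)^{-1}(MC\zeta+d),\qquad e=C\zeta+Du.
\]
This is a network of the form \eqref{eq:shell}--\eqref{eq:int} with $M_{ed}=D(I-MD)^{-1}$. By Theorem~\ref{thm:main} and the necessity of $\|M_{ed}\|<\gamma_M$, the projection of $\Phi'$ onto $D$ is the set $\mathcal D$ of block-diagonal $D$ with
\[
(I-MD)^\top(I-MD)\succ\gamma_M^{-2}D^\top D.
\]
Moreover, \eqref{eq:map} with a single cluster parametrizes each fiber completely, and it depends analytically on $D$.

(a) Put $\Lambda=(\gamma_M^{-2}I-M^\top M)^{1/2}$. By a Schur complement, $D\in\mathcal D$ if and only if
\[
\Xi(D):=\begin{bmatrix}MD+D^\top M^\top&D^\top\Lambda\\\Lambda D&0\end{bmatrix}\prec I .
\]
The map $\Xi$ is linear and $\lambda_{\max}(\Xi)\ge0$. So $\tilde D\mapsto\tilde D/\rho(\Xi(\tilde D))$ is analytic and takes values in $\mathcal D$. It is onto, because $D\in\mathcal D$ is the image of $D\,\tr(I-\Xi(D))^{-1}/n$, where $n$ is the size of $\Xi$.

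(b) Here $\det(I-MD)=1-\prod_iD_i$. Thus $\mathcal D$ is covered by disjoint open sets: the set $\{\prod_iD_i<1\}$, and one set $\{\prod_iD_i>1\}$ for each of the $2^{N-1}$ sign patterns with positive product. The first contains $0\in\mathcal D$. If all $|D_i|\to\infty$ with fixed signs, then
\[
D(I-MD)^{-1}=(D^{-1}-M)^{-1}\to-M^{-1},
\]
which has norm $1<\gamma_M$. So $\mathcal D$ meets each of the other sets as well.
\end{proof}

\begin{rem}
Since $\psi_{\mathcal P}$ has a surjective differential, it is an open map. For a differentiable loss on its range, a free parameter is therefore a stationary point or a local minimizer exactly when its image is one. Freeness also survives an inexact solution of \eqref{eq:rho}, because any $r_j^2>\lambda_{\max}(H^j_{jj})$ keeps the pivots positive definite.
\end{rem}

\begin{rem}
Completeness refers to black-box cores, as in~\cite{msff}. A shell outside $\Phi$ may still meet the bound with one particular nonlinear core, and such pairs need not be reached. Completeness also has a cost. For shells with states it uses a dense $X$, and the sweep \eqref{eq:sweep} passes information across the network. The trained model itself keeps the prescribed topology.
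\end{rem}

Algorithm~\ref{alg} summarizes the training procedure.

\begin{algorithm}
\caption{Training over the admissible shells}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} data, loss, partition $\mathcal P$, free parametrizations of the cores.
\State Initialize $\tilde A,\tilde B,\tilde C,\tilde X,z$ and the core parameters.
\For{each epoch}
\State Compute $\theta$ from \eqref{eq:map}.
\State Simulate \eqref{eq:shell}--\eqref{eq:int} and evaluate the loss.
\State Take a gradient step in all free parameters.
\EndFor
\State \textbf{Output:} the network and its certificate $(X,\alpha)$.
\end{algorithmic}
\end{algorithm}

\section{Examples}
Both examples use \eqref{eq:src} with the gain supply and are worked out exactly.

\subsubsection*{Larger local gains}
Let the nodes be scalar, let $\gamma_M=1$, and let $M$ be an orthogonal matrix with entries $\pm N^{-1/2}$. Such a matrix exists whenever $N$ is a power of two. All its absolute row and column sums equal $\sqrt N$, so \cite[Thm.~1]{msff} only produces gains $\gamma_i\le1/(1+\sqrt N)$.

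On the other hand, $|My+d|^2\le2(|y|^2+|d|^2)$. Hence \eqref{eq:srclmi} holds strictly with $\alpha_i=2$ whenever all $\gamma_i<1/2$. The map \eqref{eq:nu} reaches all these gains, so the improvement factor grows like $\sqrt N/2$.

\subsubsection*{No separable storage function}
Let $a\ge1/\sqrt2$ and
\begin{gather*}
x_1^+=a(x_1+u_1),\qquad x_2^+=-a(x_2+u_2),\\
y_i=x_i,\qquad u_1=y_2+d_1,\qquad u_2=y_1+d_2 .
\end{gather*}
The closed-loop matrix $a\left[\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right]$ has square zero and norm $2a$. The $H_\infty$ norm is therefore at most $a+2a^2$. By Corollary~\ref{cor:range}(a), this network is reached for every $\gamma_M>a+2a^2$.

Suppose it had a storage function $V_1(x_1,\hat x_1)+V_2(x_2,\hat x_2)$, quadratic or not, for some $\gamma_M$. Put
\[
W(b)=\sum_{i=1}^2\big(V_i(b,0)+V_i(-b,0)\big).
\]
With $d=0$, compare the four states $(\pm b,0)$ and $(0,\pm b)$ with the zero trajectory. Adding the four dissipation inequalities gives
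\[
2W(ab)\le W(b)-4b^2.
\]
Iterating, $W(1)\ge4\sum_{j<n}(2a^2)^j$ for every $n$, which is impossible since $2a^2\ge1$.

The certificates of~\cite{msff,smff,pnp} all yield a separable storage function, so none of them applies to this network. For $a<1$ its nodes are stable, and for $a\ge1$ they have no finite gain at all.

\section{Conclusions}
For networks of linear shells without linear feedthrough and black-box cores of unit gain, an analytic free parametrization can reach every shell that is admissible uniformly over the cores. In the setting of~\cite{msff}, it reaches all safe local gains up to boundary points. With arbitrary linear feedthrough, disconnectedness can rule out any continuous complete parametrization. Two questions remain open: whether completeness for shells with states can be achieved in nearly linear time on sparse networks, and how much the larger model class improves identification and control in experiments.

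\end{document}
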